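# Optimal Entrywise Estimation for High-dimensional Generalized Linear Models with Finitely Many Response Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax $\ell_\infty$ error for a $k$-sparse parameter of bounded Euclidean norm in any canonical GLM whose response takes finitely many values, say $M\ge3$. The covariates have an unknown sub-Gaussian law whose covariance is weakly sparse with bounded inverse, as in the work of Yang, Lozano and Ravikumar on closed-form estimators. For $p\ge\max\{n,k^{2+a}\}$ with $a>0$ fixed, and $n\ge\max\{k\log p,(\log p)^{5M}\}$, the error is, up to constants,
$$\sqrt{\frac{\log p}{n}}+\Big(\frac{k\log p}{n}\Big)^{(M+1)/2}.$$
The first term thus dominates up to sparsity $(n/\log p)^{M/(M+1)}$, well beyond the square-root limit of debiased estimators. The optimal estimator uses exhaustive search. For exactly sparse covariance, one closed-form step from a rate-optimal pilot gives the exponent $M/2$. For $k\ge n^{1/2+a}$, polynomially many statistical queries of tolerance $n^{-1/2}$ cannot improve that exponent. The main tool is a variance bound of Hanson–Wright type, with a random centering, that holds for every sub-Gaussian vector.

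## 1 Introduction

We study how accurately the individual coefficients of a sparse generalized linear model (GLM) can be estimated when the dimension $p$ exceeds the sample size $n$. Yang, Lozano and Ravikumar [1] proposed to transform the response, regress it on the covariates through a thresholded sample covariance, and threshold the result. They assume only that the covariates are sub-Gaussian with a weakly sparse, well-conditioned covariance. Their stated $\ell_\infty$ bound contains the term $\|\theta^*\|_1\sqrt{\log p/n}$, which, as their Remark 3 notes, can grow with the sparsity $k$.

For linear regression this growth is avoidable. When the covariance is known or suitably structured, coefficients can be estimated at the parametric rate well beyond $k\approx\sqrt n$ [4, 5, 6], and [7] obtains optimal $\ell_\infty$ recovery from $O(k\log p)$ samples for designs with i.i.d. entries. Debiased estimators for nonlinear GLMs, in contrast, leave a remainder of order $k\log p/n$ or more [2, 3]. This order is optimal for confidence intervals with binary responses and unknown covariance [3]. The moment estimators of [8] need no sparsity, but they treat $p\asymp n$ and covariates that are Gaussian or built from independent coordinates.

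This leaves the following question: under the assumptions of [1], how must the entrywise error depend on the sparsity?

We answer it for responses with finitely many values $M\ge3$, in the range of $(n,p,k)$ given in the abstract and for bounded $\|\theta^*\|_2$. The cost of sparsity is exactly $(k\log p/n)^{(M+1)/2}$. To our knowledge both bounds are new. The exponent has two sources. An $M$-valued response can be transformed so that its mean is linear in the pilot error up to order $M$. The $M$-th order term can then be estimated to one further order, and no better. Proving this for arbitrary sub-Gaussian covariates takes most of the paper.

Our lower bounds adapt the hidden-direction construction of Diakonikolas, Kane and Stewart [9], with the $\chi^2$ method as used in [4] and the correlation argument of [10]. Our upper bound uses Talagrand's comparison theorem to control polynomials of a sub-Gaussian vector, as [11] did for a different purpose. It also uses Stein's identity and a Maurey-type sampling step in the spirit of Katz and Trevisan [12].

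## 2 Setup

Let $\mathcal Y\subset\mathbb R$ have $M<\infty$ elements, and let $h>0$ on $\mathcal Y$. We observe $n$ independent copies of $(x,y)$, where
$$\mathbb P(y\mid x)=\pi_{\langle\theta^*,x\rangle}(y),\qquad \pi_\eta(y)=h(y)e^{y\eta-A(\eta)}.\tag{1}$$

**Examples.** Logistic regression has $M=2$. Binomial regression with $N$ trials has $M=N+1$. Truncated Poisson regression and adjacent-category ordinal regression with known intercepts are also of the form (1).

**High-dimensional estimation.** Throughout, $p\ge n$, the sample size exceeds a constant, and
$$\lambda=\sqrt{\log p/n},\qquad\epsilon=\sqrt{k\log p/n}.$$
Here $\epsilon$ is the usual $\ell_2$ rate of the regularized MLE [17]. We write $\xi_v=\langle v,x\rangle$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Entrywise thresholding at level $\nu$ is $T_\nu$, and $\widehat\Sigma=X^\top X/n$.

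## 3 Optimal Estimators for High-dimensional GLMs

Let $\ell_y$, $y\in\mathcal Y$, be the Lagrange basis polynomials on $\mathcal Y$. For $0\le j<M$ define
$$g_j(y,\eta)=\frac1{\pi_\eta(y)}\sum_{y'\in\mathcal Y}\pi_\eta(y')\,\ell_y^{(j)}(y'),\qquad F_j(t;\eta)=\sum_{y\in\mathcal Y}\pi_{\eta+t}(y)\,g_j(y,\eta).\tag{2}$$
Lemma 1 shows that $F_j(t;\eta)=t^j+c_j(\eta)t^M+O(t^{M+1})$.

Let $\widehat\theta$ be a pilot computed from separate data, and put $\widehat\eta=\langle\widehat\theta,x\rangle$. Let $\widehat\mu$ be the coordinatewise median of means of $x\,g_1(y,\widehat\eta)$, with $C\log p$ blocks. With $\nu=C\lambda$, the closed-form step is
$$\widetilde\theta=\widehat\theta+[T_\nu(\widehat\Sigma)]^{-1}\widehat\mu.\tag{3}$$
The optimal estimator first subtracts from $\widehat\mu$ an estimate of its leading bias.

### 3.1 Insights Behind the Construction

Write $\Delta=\theta^*-\widehat\theta$. When $\|\Delta\|_2=O(\epsilon)$, we have entrywise
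$$\mathbb E[x\,g_1(y,\widehat\eta)]=\Sigma\Delta+\mathbb E[x\,c_1(\widehat\eta)\,\xi_\Delta^M]+O(\epsilon^{M+1}).\tag{4}$$
The middle term has order $\epsilon^M$. It depends on $\Delta$, which cannot in general be estimated with small relative error.

**(Higher moments)** For Gaussian covariates, Stein's identity expresses this term through a few linear functionals of $\Delta$ and the variance of $\xi_\Delta$. We show that every sub-Gaussian vector satisfies an approximate Stein identity, with a bounded random matrix in place of the covariance. A moderate number of weighted first and second moments of $\xi_\Delta$ then determine the $M$-th. These are visible through $g_1$ and $g_2$, and $g_2$ exists when $M\ge3$.

**(Unknown design)** The weights depend on the covariate law. Conditionally on $X$, however, the experiment does not involve that law. We use the weights only to bound the conditional minimax risk. Passing from population to empirical moments costs a relative error $\epsilon$, and the lower bound shows that this cost is necessary.

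### 3.2 Statistical Guarantees

We use the conditions of [1], with an explicit bound on $\|\theta^*\|_2$.

**(C1)** $\|\theta^*\|_0\le k$ and $\|\theta^*\|_2\le R$.

**(C2)** $\mathbb Ex=0$ and $\mathbb Ee^{\langle v,x\rangle}\le e^{\kappa_u^2\|v\|_2^2/2}$ for all $v$.

**(C3)** $\Sigma=\mathbb Exx^\top$ satisfies $\|\Sigma w\|_\infty\ge\kappa_\ell\|w\|_\infty$ for all $w$, and $\max_i\sum_j|\Sigma_{ij}|^q\le c_0$.

Fix $R>0$, $\kappa_u\ge2$, $0<\kappa_\ell\le1\le c_0$ and $0\le q<1$. Constants $c,C$ may depend on these, on $(\mathcal Y,h)$, and on $a$ where it appears. Let
$$\mathcal R(n,p,k)=\inf_{\widehat\theta}\sup\,\mathbb E\|\widehat\theta-\theta^*\|_\infty,$$
where the supremum is over all parameters and covariate laws satisfying (C1)–(C3).

**Theorem 1.** *Let $M\ge3$ and $p\ge n\ge\max\{k\log p,(\log p)^{5M}\}$.*

*(A) We have $\mathcal R(n,p,k)\le C(\lambda+\epsilon^{M+1})$.*

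*(B) If also $p\ge k^{2+a}$ for a fixed $a>0$, then $\mathcal R(n,p,k)\ge c(\lambda+\epsilon^{M+1})$. This holds even if it is known that $\Sigma=I$.*

The estimator in (A) is not computationally efficient. The next two results describe what is lost by simpler procedures.

**Proposition 1.** *Let $M\ge2$ and $\epsilon\le c$, and assume (C1)–(C3). Suppose the pilot satisfies $\|\widehat\theta-\theta^*\|_2=O(\epsilon)$. With probability at least $1-2/p$, the estimator (3) satisfies*
$$\|\widetilde\theta-\theta^*\|_\infty\le C\big(\lambda+\epsilon^M+\lambda^{1-q}\|\widehat\theta-\theta^*\|_\infty\big).$$
*For $q=0$ this is $O(\lambda+\epsilon^M)$.*

A statistical query algorithm adaptively chooses functions $\phi(x,y)\in[-1,1]$. It receives each $\mathbb E\phi$ up to an adversarial error, whose allowed size is the tolerance.

**Theorem 2.** *Fix $M\ge3$, $a>0$ and $d\ge1$. Let $n^{1/2+a}\le k\le n$ and $p\ge k^{2+a}$, with $n$ sufficiently large. Any algorithm making at most $p^d$ queries of tolerance $n^{-1/2}$ has worst-case expected $\ell_\infty$ error at least $c_d(k/n)^{M/2}$ under (C1)–(C3), even if $\Sigma=I$.*

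Theorem 1(A) rests on the following result, which requires no independence between coordinates.

**Theorem 3.** *Let $x\in\mathbb R^p$, $p\ge2$, satisfy (C2). There is a symmetric matrix-valued function $B=B(x)$ with $\|B\|_{\rm op}\le C$ such that, for every symmetric $H$,*
$$\mathbb E\big(x^\top Hx-\operatorname{tr}(HB)\big)^2\le C(\log p)^3\|H\|_F^2.$$
*The constant depends only on $\kappa_u$.*

**Remark 1.** The centering in Theorem 3 must be random. If $x$ equals zero or a standard Gaussian vector with equal probability, then $\|x\|_2^2$ has variance of order $p^2$, while $\|I\|_F^2=p$.

**Remark 2.** We do not use Theorem 1 of [1], which does not hold as stated. Take logistic regression with independent random signs as covariates, $p$ fixed, $\theta^*=te_1$, and projection parameter $\epsilon_0$. The estimator of [1] converges to $\operatorname{artanh}(1-\epsilon_0)\tanh(t)\,e_1$, which equals $\theta^*$ for at most one $t>0$. The difficulty is that the factors $L_i$ in their (14) depend on the responses, so the summands are not centered.

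## 4 Key Corollaries

**Binomial regression models.** Comparing the two terms of Theorem 1 gives a sharp threshold.

**Corollary 1.** *Consider binomial regression with a fixed number $N\ge2$ of trials, under the conditions of Theorem 1(B). Then $\mathcal R(n,p,k)=O(\sqrt{\log p/n})$ if and only if*
$$k=O\big((n/\log p)^{(N+1)/(N+2)}\big).$$

**Logistic regression models.** The restriction $M\ge3$ is necessary. For logistic regression, the familiar attenuation of odds ratios by omitted covariates forces an error of order $\epsilon^2$ (end of Appendix D). Thus a second trial per observation raises the threshold exponent from at most $1/2$ to $3/4$. For $q=0$, the closed-form step (3) reaches $2/3$.

# Appendix

## A Useful lemmas

We use five standard facts. The vector $x$ satisfies (C2), and $g$ is standard Gaussian.

- **(F1)** For any seminorm $N$, $(\mathbb EN(x)^4)^{1/4}\le C\,\mathbb EN(g)$. This is Talagrand's comparison theorem with its tail bound [13, §§8.5–8.6].
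- **(F2)** A centered, jointly Gaussian $d_1\times d_2$ matrix $G$ satisfies $(\mathbb E\|G\|_{\rm op})^2\le2\log(d_1+d_2)\max\{\|\mathbb EGG^\top\|_{\rm op},\|\mathbb EG^\top G\|_{\rm op}\}$ [14, Theorem 4.1.1].
- **(F3)** A subset of Euclidean space with Gaussian width $W$ contains a $\delta$-net of size at most $\exp(CW^2/\delta^2)$. This is Sudakov's inequality [13, §7.4].
- **(F4)** An orthogonal projection $D$ of rank $r$ satisfies $\mathbb P(\|Dx\|_2^2>C(r+t))\le e^{-t}$ [15].
- **(F5)** Assume (C3), $\lambda\le c$ and $\nu=C\lambda$. With probability at least $1-1/p$, every row of $T_\nu(\widehat\Sigma)-\Sigma$ has $\ell_1$ norm at most $C\lambda^{1-q}$. Consequently every row of $[T_\nu(\widehat\Sigma)]^{-1}$ has $\ell_1$ norm at most $2/\kappa_\ell$. See [16] and [1, Lemma 1].

**Lemma 1.** *For $0\le j<M$ and all real $t,\eta$, the quantities*
$$|g_j(y,\eta)|,\qquad|c_j(\eta)|,\qquad\frac{|F_j(t;\eta)-t^j|}{|t|^M},\qquad\frac{|F_j(t;\eta)-t^j-c_j(\eta)t^M|}{|t|^{M+1}}$$
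*are at most $Ce^{C|\eta|}$, where $c_j(\eta)=\partial_t^MF_j(0;\eta)/M!$. The function $c_1$ has finitely many zeros.*

*Proof.* Put $m(t)=\sum_y\pi_\eta(y)e^{yt}$. Then
$$m(t)F_j(t;\eta)=\sum_y\pi_\eta(y)g_j(y,\eta)e^{yt}.$$
For $i<M$ we have $\sum_yy^i\ell_y(u)=u^i$. So the $i$-th derivative of the right side at zero is $\sum_{y'}\pi_\eta(y')\,\partial_u^ju^i|_{u=y'}$. This is also the $i$-th derivative of $t^jm(t)$ at zero. Hence $F_j=t^j+O(t^M)$.

Each derivative of $\eta\mapsto\pi_\eta(y)$ is bounded, and $\pi_\eta(y)\ge ce^{-C|\eta|}$. Taylor's theorem gives the four bounds.

Let $\omega(u)=\prod_y(u-y)$. The operator $\omega(\partial_t)$ annihilates $mF_1$. Applying it to $m(t)(F_1(t;\eta)-t)$ at zero gives $M!\,c_1(\eta)=-\sum_y\pi_\eta(y)\omega'(y)$. This is $e^{-A(\eta)}$ times a nonzero real exponential sum, so it has finitely many zeros. ∎

## B Proof of Theorem 3

**Duality.** The symmetric matrix-valued functions with $\|B\|_{\rm op}\le C_1$ form a convex, weakly compact subset of $L^2$. Let $\Gamma$ range over positive semidefinite operators of trace one on the space of symmetric matrices. The quantity $\mathbb E\|\Gamma^{1/2}(xx^\top-B)\|_F^2$ is convex and continuous in $B$, and linear in $\Gamma$. By the minimax theorem it suffices to find a suitable $B$ for each $\Gamma$.

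Let $\mathcal E$ be the image of the Frobenius unit ball under $\Gamma^{1/2}$. This ellipsoid has orthogonal semi-axes $H_i$ with $\sum_i\|H_i\|_F^2=1$. For each $x$,
$$\min_{\|B\|_{\rm op}\le C_1}\|\Gamma^{1/2}(xx^\top-B)\|_F=\max_{H\in\mathcal E}\big(x^\top Hx-C_1\|H\|_*\big).\tag{5}$$
The minimizer of least Frobenius norm is measurable in $x$. We show that (5) has $L^2$ norm $O((\log p)^{3/2})$ for a suitable constant $C_1$.

**Decomposition.** Let $r$ range over $1,2,4,\dots$. The Gaussian width of $\mathcal E$ is at most one. By (F3), it has an $r^{-1/2}$-net of size $e^{Cr}$. Write $H^{(r)}$ for a nearest net point to $H$.

Let $V_r$ be the span of the following vectors:

- the top $r$ eigenvectors of $\sum_iH_i^2$;
- for each dyadic $r'\le r$, the $2r'$ eigenvectors of $H^{(r')}$ with the largest absolute eigenvalues.

These spaces increase, $\dim V_r\le5r$, and $V_r=\mathbb R^p$ for $r\ge p$. Let $D_0$ project onto $V_1$, and let $D_r$ project onto $V_{2r}\cap V_r^\perp$. Then
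$$x^\top Hx=x^\top HD_0x+\underbrace{\sum_{r<p}x^\top H^{(r)}D_rx}_{(I)}+\underbrace{\sum_{r<p}x^\top(H-H^{(r)})D_rx}_{(II)}.$$
The first term is at most $(\sum_i\|H_ix\|_2^2)^{1/2}\|D_0x\|_2$. There are boundedly many possible $D_0$, each of rank at most five. So the supremum of this term over $H$ has bounded $L^2$ norm.

(*Upper bound of (I)*): Let $D_r'$ project onto the range of $H^{(r)}D_r$. The projections $D_r,D_r'$ have rank at most $10r$ and take at most $e^{Cr}$ values as $H$ varies. By (F4) and a union bound, there are random variables $Y_r\ge0$, not depending on $H$, such that
$$\|D_rx\|_2^2,\ \|D_r'x\|_2^2\le Cr+Y_r,\qquad\|Y_r\|_{L^2}\le C.$$
Write $s_i$ for singular values. Weyl's inequality gives
$$\|H^{(r)}D_r\|_{\rm op}\le s_{2r+1}(H^{(r)})\le s_{r+1}(H)+s_{r+1}(H-H^{(r)})\le s_{r+1}(H)+1/r.$$
Since $\sum_r r\,s_{r+1}(H)\le2\|H\|_*$ and $s_1(H)\le1$,
$$|(I)|\le C_1\|H\|_*+C\log p+2\sum_{r<p}Y_r.$$
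This fixes $C_1$. The last two terms have $L^2$ norm $O(\log p)$.

(*Upper bound of (II)*): Shorten each semi-axis $H_i$ to length at most $r^{-1/2}$, and call the result $\widetilde H_i$. The matrix $H-H^{(r)}$ lies in $2\mathcal E$ and has Frobenius norm at most $r^{-1/2}$. It therefore equals $\sum_iu_i\widetilde H_i$ with $\|u\|_2^2\le5$.

Let $Q_r$ project onto the orthogonal complement of the top $r$ eigenvectors of $\sum_iH_i^2$. Let $G_r(x)$ be the matrix with columns $Q_r\widetilde H_ix$. Since $D_r=D_rQ_r$,
$$|x^\top(H-H^{(r)})D_rx|\le\sqrt5\,\|G_r(x)\|_{\rm op}\sqrt{Cr+Y_r}.$$
For a standard Gaussian $g$,
$$\mathbb EG_r(g)G_r(g)^\top\preceq Q_r\Big(\sum_iH_i^2\Big)Q_r\preceq\frac Ir,\qquad\mathbb E\|G_r(g)u\|_2^2\le\Big\|\sum_iu_i\widetilde H_i\Big\|_F^2\le\frac{\|u\|_2^2}r.$$
The map $x\mapsto\|G_r(x)\|_{\rm op}$ is a seminorm. By (F1) and (F2), its $L^4$ norm is at most $C\sqrt{\log p/r}$. Each of the $O(\log p)$ summands of (II) thus has a supremum with $L^2$ norm $O(\sqrt{\log p})$. This proves the bound on (5). ∎

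## C Proofs of Proposition 1 and Theorem 1(A)

### C.1 The closed-form step

By (C2), every fixed moment of $e^{C|\widehat\eta|}$ is bounded. Lemma 1 and Hölder's inequality give (4), with a middle term of size $O(\epsilon^M)$. They also bound the variance of each coordinate of $x\,g_1$. Hence the median of means has $\ell_\infty$ error $O(\lambda)$ with probability at least $1-1/p$. Finally,
$$\widetilde\theta-\theta^*=[T_\nu(\widehat\Sigma)]^{-1}\big\{(\widehat\mu-\Sigma\Delta)+(\Sigma-T_\nu(\widehat\Sigma))\Delta\big\},\tag{6}$$
and (F5) proves Proposition 1. ∎

### C.2 Two moments determine the rest

**Lemma 2.** *Assume (C2), $k\ge(\log p)^{3M}$ and $k^{-1/(2M)}\le\gamma\le1$. Let $f_1,\dots,f_p$ be functions of $x$ with $\|f_i\|_{L^{12}}\le C$. Let $\mathcal V$ be a set of $2k$-sparse vectors in the Euclidean unit ball, with entries in $\tau\mathbb Z$ for some $\tau\ge p^{-3}$.*

*There are a set $\mathcal W$ of unit vectors and a set $\mathcal U$ of functions with $\|u\|_{L^6}\le1$ such that*
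$$\log|\mathcal W|\le C\gamma^2k\log p,\qquad\log|\mathcal U|\le C\gamma^{-2}\log p,$$
*and, for all $v,v'\in\mathcal V$, we have $\max_i|\mathbb Ef_i(\xi_v^M-\xi_{v'}^M)|\le CD$, where*
$$D=\gamma+\max_{b\in\mathcal W}|\langle b,v-v'\rangle|+\max_{u\in\mathcal U}|\mathbb Eu(\xi_v^2-\xi_{v'}^2)|.$$

*Proof.* Take $B$ from Theorem 3 and put $L=(\log p)^{3/2}$. By Cauchy–Schwarz, every $\phi\in L^2$ satisfies
$$\|\mathbb E\phi(xx^\top-B)\|_F\le CL\|\phi\|_{L^2},\qquad\|\mathbb E\phi x\|_2\le C\|\phi\|_{L^2}.\tag{7}$$

**The weights.** Expand $B=\sum_jB_j\phi_j(x)$ in finitely many orthonormal functions $\phi_j$. Then $\sum_jB_j^2=\mathbb EB^2\preceq CI$. By (F2), the class $\{z^\top Bw:\|z\|_2,\|w\|_2\le1\}\subset L^2$ has Gaussian width $O(\sqrt{\log p})$. By (F3), it contains a $\gamma$-net $\mathcal B$ with $\log|\mathcal B|\le C\gamma^{-2}\log p$. The members of $\mathcal B$ are uniformly bounded.

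For $\beta\in\mathcal B$, choose $u_\beta$ with $\|u_\beta\|_{L^6}\le1$ and $\mathbb Eu_\beta\beta=\|\beta\|_{L^{6/5}}$. Put
$$\mathcal U=\{u_\beta:\beta\in\mathcal B\},\qquad\mathcal F=\mathcal U\cup\{f_i\beta^j:i\le p,\ \beta\in\mathcal B,\ 0\le j\le M\}.$$

**The error in Stein's identity.** For $f\in\mathcal F$ and $0\le r\le M-1$, define the symmetric multilinear map
$$b_f(v_1,\dots,v_r)=\mathbb E\Big[fx\prod_j\xi_{v_j}\Big]-\sum_i\mathbb E\Big[f\,Bv_i\prod_{j\ne i}\xi_{v_j}\Big]\in\mathbb R^p.$$
Its Euclidean norm is at most $C\prod_j\|v_j\|_2$. As a linear function of $v_1$, it has the matrix
$$\mathbb E\Big[f(xx^\top-B)\prod_{j\ge2}\xi_{v_j}\Big]-\sum_{i\ge2}\mathbb E\Big[f\,(Bv_i)x^\top\prod_{j\ne1,i}\xi_{v_j}\Big].$$
Apply the first bound in (7) to the first term. Apply the second bound to each row of the other terms, and use $\|Bv_i\|_2\le C\|v_i\|_2$. This gives
$$\|b_f(\cdot,v_2,\dots,v_r)\|_F\le CL\prod_{j\ge2}\|v_j\|_2.\tag{8}$$

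**Sampling.** Let $\mathcal S=\{(v\pm v')/2:v,v'\in\mathcal V\}$ and $m=\lceil\gamma^2k\rceil$. For $v\in\mathcal S$, consider the random vector that equals $e_j/v_j$ with probability $v_j^2$, and equals zero with the remaining probability. Let $\widetilde v$ be the average of $m$ independent copies. Then
$$\mathbb E\widetilde v=v,\qquad\operatorname{Cov}(\widetilde v)\preceq I/m,\qquad\mathbb E\|\widetilde v\|_2^2\le1+4k/m.$$
Over all $v\in\mathcal S$, the vector $\widetilde v$ has at most $p^{Cm}$ possible values.

Sample independently for $v_1,\dots,v_r\in\mathcal S$. Then $b_f(\widetilde v_1,\dots,\widetilde v_r)$ has mean $b_f(v_1,\dots,v_r)$. Replacing the arguments one at a time and using (8),
$$\mathbb E\|b_f(\widetilde v_1,\dots,\widetilde v_r)\|_2^2\le C+\frac{CL^2}m\Big(1+\frac{4k}m\Big)^{M-2}\le C+\frac{CL^2}{k\gamma^{2M-2}}\le C.$$
The last step uses $k\gamma^{2M-2}\ge k^{1/M}\ge L^2$.

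Let $\mathcal W$ consist of all possible nonzero values of $b_f(\widetilde v_1,\dots,\widetilde v_r)$, normalized to unit length. It has the stated size because $k\gamma^4\ge1$. Taking the expectation over the sampling, for every $w\in\mathbb R^p$,
$$|\langle b_f(v_1,\dots,v_r),w\rangle|\le C\max_{b\in\mathcal W}|\langle b,w\rangle|.\tag{9}$$

**Reducing the degree.** Put $z=(v+v')/2$ and $w=(v-v')/2$. Apply (9) with $d$ arguments equal to $z$ and $l-1$ equal to $w$. For $f\in\mathcal F$, $l\ge1$ and $d+l\le M$, we obtain
$$\mathbb Ef\xi_z^d\xi_w^l=d\,\mathbb E\big[f\xi_z^{d-1}\xi_w^{l-1}\,z^\top Bw\big]+(l-1)\,\mathbb E\big[f\xi_z^d\xi_w^{l-2}\,w^\top Bw\big]+O(D).\tag{10}$$
Let $\beta$ be the net point for $z^\top Bw$. Use (10) with $f=u_\beta$ and $d=l=1$. Since $4\xi_z\xi_w=\xi_v^2-\xi_{v'}^2$,
$$\|z^\top Bw\|_{L^{6/5}}\le\mathbb E[u_\beta\,z^\top Bw]+2\gamma\le CD.$$
Now let $\beta'$ be the net point for $w^\top Bw$, and take $f=f_i\beta'^{\,j}$ in (10). The first term on the right is $O(D)$ by Hölder's inequality. In the second, replacing $w^\top Bw$ by $\beta'$ costs $O(\gamma)$. Therefore
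$$\big|\mathbb Ef_i\beta'^{\,j}\xi_z^d\xi_w^l\big|\le CD+(l-1)\big|\mathbb Ef_i\beta'^{\,j+1}\xi_z^d\xi_w^{l-2}\big|.$$
For odd $l$, this recursion ends at $l=1$ and gives $|\mathbb Ef_i\xi_z^d\xi_w^l|\le CD$. The lemma follows from
$$\xi_v^M-\xi_{v'}^M=2\sum_{l\text{ odd}}\binom Ml\xi_z^{M-l}\xi_w^l.\qquad∎$$

### C.3 The estimator

We may assume that $\epsilon$ is below any fixed constant, since otherwise the estimator $0$ suffices. Put
$$\delta=\lambda+\epsilon^{M+1},\qquad\gamma=\delta/\epsilon^M=\epsilon+k^{-1/2}\epsilon^{1-M}.$$
Multiplying the two summands of $\gamma$ with suitable powers gives
$$\gamma^M\ge k^{-1/2},\qquad\gamma^2\ge\lambda\epsilon^{1-M}\ge\lambda/\epsilon^2.\tag{11}$$
The last inequality uses $M\ge3$.

**Discretization and pilot.** Let $\Theta$ be the set of vectors satisfying (C1) with entries in $p^{-3}\mathbb Z$. Then $\log|\Theta|\le Ck\log p$. Since $A''$ is bounded, rounding $\theta^*$ toward zero changes the sample law by $O(nkp^{-6})$ in Kullback–Leibler divergence. Our estimator takes values in $\Theta$, so we may assume $\theta^*\in\Theta$. Events of probability $O(1/n)$ contribute only $O(\lambda)$ to its risk.

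Split the sample into $1+\lceil1/(1-q)\rceil$ nearly equal folds. Let $\widehat\theta^{(0)}$ maximize the likelihood over $\Theta$ on the first fold.

Since $y$ is bounded and $A''(\eta)\ge ce^{-C|\eta|}$, the squared Hellinger distance between $\pi_\eta$ and $\pi_{\eta'}$ is at least
$$c\,(A'(\eta)-A'(\eta'))^2\ge c\,(\eta-\eta')^2e^{-C(|\eta|+|\eta'|)}.$$
Condition (C3) gives $\Sigma\succeq\kappa_\ell I$. By Cauchy–Schwarz and (C2), the squared Hellinger distance between the models $\theta$ and $\theta^*$ is then at least $c\|\theta-\theta^*\|_2^2$. So the likelihood at $\theta$ is at least that at $\theta^*$ with probability at most $\exp(-cn\|\theta-\theta^*\|_2^2)$. A union bound gives, with probability at least $1-1/p$,
$$\|\widehat\theta^{(0)}-\theta^*\|_2\le\rho/2,\qquad\rho:=C\epsilon\le1.$$

**Estimating the bias.** Fix a pilot $\widehat\theta\in\Theta$ within Euclidean distance $\rho$ of $\theta^*$. Let $\mathbb E_n$ denote the average over a fresh fold, with design matrix $X$. We estimate the middle term of (4) to accuracy $O(\delta)$.

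If $\gamma\ge1$, the estimate $0$ suffices. If $\gamma<1$, then $k>(n/\log p)^{(M-1)/M}\ge(\log p)^{3M}$. By (11), Lemma 2 applies to
$$f_i=x_ic_1(\widehat\eta),\qquad\mathcal V=\{(\theta-\widehat\theta)/\rho:\theta\in\Theta,\ \|\theta-\widehat\theta\|_2\le\rho\}.$$
For a function $u$, let $\bar u$ be $u$ clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. Put
$$\Psi(v)=(\mathbb E_n\bar f_i\xi_v^M)_{i\le p}.$$
Call $v\in\mathcal V$ *admissible* if $\mathbb E_n\xi_v^{4M}\le C_2$. For a large enough constant $C_2$, Chebyshev's inequality shows that the true vector $v^*=\Delta/\rho$ is admissible with probability $1-O(1/n)$.

Given $X$, there are finitely many maps from response vectors to admissible vectors. Let $\widehat v$ be the first of them, in a fixed order, that minimizes
$$\max_{v\text{ admissible}}\ \mathbb E_v\big[\|\Psi(\widehat v)-\Psi(v)\|_\infty\ \big|\ X\big].\tag{12}$$
Here $\mathbb E_v$ refers to responses drawn with parameter $\widehat\theta+\rho v$. Our estimate of the bias is $\rho^M\Psi(\widehat v)$, or zero if no vector is admissible. *This definition does not involve the covariate law.*

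**A good event for the design.** Let $\mathcal T_1=\{\langle\Sigma^{-1}b,x\rangle:b\in\mathcal W\}$, $\mathcal T_2=\mathcal U$, and $\mathcal T=\mathcal T_1\cup\mathcal T_2\cup\{f_i\}$. These functions have bounded $L^6$ norms, and $\log|\mathcal T|+\log|\mathcal V|\le Cn\epsilon^2$. Let $G=Ce^{C|\widehat\eta|}$ be the bound in Lemma 1.

We claim that, with probability $1-O(1/n)$, all $u\in\mathcal T$, all admissible $v$ and all $j\le M$ satisfy
$$\mathbb E_nG^4\le C,\qquad\mathbb E_n\bar u^4\le C,\qquad|\mathbb E_n\bar u\xi_v^j-\mathbb Eu\xi_v^j|\le C\epsilon.\tag{13}$$
The first bound is Chebyshev's inequality. The second follows from Bernstein's inequality for $\bar u^4\in[0,\epsilon^{-2}]$ and a union bound.

For the third, clipping costs $O(\epsilon)$, because $\mathbb E(u-\bar u)^2\le\epsilon^2\mathbb Eu^6$. As in [18], use $e^{s-s^2/2}\le1+s+s^2/2$ with $s=\pm\epsilon\phi$. Markov's inequality shows that for any $\phi\in L^2$, with probability at least $1-2e^{-t}$,
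$$|\mathbb E_n\phi-\mathbb E\phi|\le\frac\epsilon2(\mathbb E_n\phi^2+\mathbb E\phi^2)+\frac{Ct}{n\epsilon}.$$
Take $\phi=\bar u\xi_v^j$ and $t=Cn\epsilon^2$, with a union bound over $\mathcal T\times\mathcal V$ and $j$. For admissible $v$, Cauchy–Schwarz gives $\mathbb E_n\phi^2\le C$. This proves (13).

**Bounding (12).** Fix a design satisfying (13). It suffices to exhibit one good map, and this map may depend on the covariate law. For $j=1,2$ and $u\in\mathcal T_j$, put
$$S_j(u)=\rho^{-j}\,\mathbb E_n[\bar u\,g_j(y,\widehat\eta)].$$
Under an admissible $v$, Lemma 1 and (13) show that its conditional mean is
$$\mathbb E_n\bar u\xi_v^j+O\big(\rho^{M-j}\,\mathbb E_n|\bar u|G|\xi_v|^M\big)=\mathbb Eu\xi_v^j+O(\epsilon).$$
By Hoeffding's lemma, its fluctuation is conditionally sub-Gaussian with variance proxy
$$\frac{C\,\mathbb E_n\bar u^2G^2}{n\rho^{2j}}\le\frac C{n\epsilon^{2j}}.$$
The expected maximal fluctuation over $\mathcal T_1$ is therefore at most $C\sqrt{\gamma^2k\log p/(n\epsilon^2)}=C\gamma$. Over $\mathcal T_2$ it is at most $C\lambda/(\gamma\epsilon^2)$, which is $O(\gamma)$ by (11). Hence
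$$\Lambda(v)=\max_{j=1,2}\ \max_{u\in\mathcal T_j}|S_j(u)-\mathbb Eu\xi_v^j|\qquad\text{satisfies}\qquad\mathbb E_v[\Lambda(v)\mid X]\le C\gamma.$$
Let $v'$ minimize $\Lambda$ over admissible vectors. Since $\mathbb E\langle\Sigma^{-1}b,x\rangle\xi_v=\langle b,v\rangle$, the quantity $D$ in Lemma 2 is at most $\gamma+4\Lambda(v)$. Lemma 2 and (13) give
$$\|\Psi(v')-\Psi(v)\|_\infty\le C(\gamma+\Lambda(v)).$$
Thus the minimum of (12) is $O(\gamma)$. By (13) again, when $v^*$ is admissible, $\rho^M\Psi(\widehat v)$ estimates the middle term of (4) with conditional expected error $O(\rho^M\gamma)=O(\delta)$.

**Conclusion.** Given $\widehat\theta^{(s)}$, use a fresh fold to compute (3) with $\widehat\mu$ replaced by $\widehat\mu$ minus the estimated bias. Let $\widehat\theta^{(s+1)}$ be an $\ell_\infty$-nearest point to the result in
$$\{\theta\in\Theta:\|\theta-\widehat\theta^{(0)}\|_2\le\rho/2\}.$$
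When this set contains $\theta^*$, the projection at most doubles the error, and the new pilot is within distance $\rho$ of $\theta^*$. By (4), (6) and (F5),
$$\mathbb E\|\widehat\theta^{(s+1)}-\theta^*\|_\infty\le C\delta+C\lambda^{1-q}\,\mathbb E\|\widehat\theta^{(s)}-\theta^*\|_\infty.$$
After $\lceil1/(1-q)\rceil$ steps the risk is $O(\delta)$. ∎

## D Proofs of Theorem 1(B) and Theorem 2

**Matching the response laws.** By Lemma 1, choose $\eta_0\in(0,R/2)$ with $c_1(\pm\eta_0)\ne0$. Let $\sigma>0$ be small and $0\le t\le c\sigma^M$. Let $Z$ be standard normal, with density $\varphi$.

For each $s=\pm1$ we construct a function $\psi_s$ with $\|\psi_s\|_\infty\le Ct/\sigma^M\le1/10$ and
$$\mathbb E\psi_s(Z)=\mathbb EZ\psi_s(Z)=0,\qquad\mathbb E\big[(1+\psi_s(Z))\,\pi_{s(\eta_0+t)+\sigma Z}(y)\big]=\mathbb E\pi_{s\eta_0+\sigma Z}(y)\quad(y\in\mathcal Y).\tag{14}$$
Write $F_j=F_j(\cdot\,;s\eta_0)$. By Lemma 1, the functions $F_0=1,F_1,\dots,F_{M-1}$ are linearly independent. They therefore span the same space as the $M$ functions $\pi_{s\eta_0+\cdot}(y)$. They are Lipschitz, so
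$$d_j:=\mathbb EF_j(\sigma Z)-\mathbb EF_j(st+\sigma Z)=O(t).$$
Define $u_0=1$, $u_1(z)=z$, and
$$u_j(z)=\frac{F_j(st+\sigma z)}{\sigma^j}\quad(2\le j<M),\qquad u_M(z)=\frac{F_1(st+\sigma z)-st-\sigma z}{c_1(s\eta_0)\,\sigma^M}.$$
Conditions (14) say that $\mathbb E\psi_s(Z)u_j(Z)$ equals $0$ for $j=0,1$, equals $d_j/\sigma^j$ for $2\le j<M$, and equals $d_1/(c_1(s\eta_0)\sigma^M)$ for $j=M$. All these values are $O(t/\sigma^M)$.

As $\sigma\to0$, we have $u_j(z)\to z^j$ uniformly on $[-1,1]$. So the Gram matrix of the $u_j$ in $L^2([-1,1],\varphi)$ has a bounded inverse. A linear combination of the $u_j$, restricted to $[-1,1]$, is the required $\psi_s$.

**The models.** Let $k\ge2$. Let $v$ be the normalized indicator of a uniformly random $(k-1)$-subset $S$ of $\{2,\dots,p\}$. Draw a random sign $x_1=s$, and then draw $\zeta$ with density $(1+\psi_s)\varphi$. Put $\alpha^2=\mathbb E\zeta^2$, so that $|\alpha^2-1|\le\max_s\|\psi_s\|_\infty$.

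Let $x_{-1}$ equal $(\zeta/\alpha)v$ plus an independent standard Gaussian vector on the orthogonal complement of $v$. Let $P_{t,v}$ be the GLM with these covariates and
$$\theta^*=(\eta_0+t)e_1+\sigma\alpha v.$$
Then (C1) holds, $\mathbb Ex=0$ and $\Sigma=I$. Condition (C2) holds because
$$\mathbb E[e^{\beta\zeta}\mid s]=e^{\beta^2/2}+\mathbb E\psi_s(Z)(e^{\beta Z}-1-\beta Z)\le1+1.1(e^{\beta^2/2}-1)\le e^{0.55\beta^2}.$$

**Correlations.** By (14), the law of $(x_1,y)$ does not depend on $t$ or $v$. Let $Q$ be the product of that law with $N(0,I_{p-1})$. Writing $z=\langle v,x\rangle$, we have
$$L_{t,v}:=\frac{dP_{t,v}}{dQ}=\alpha e^{(1-\alpha^2)z^2/2}\,(1+\psi_s(\alpha z))\,\frac{\pi_{s(\eta_0+t)+\sigma\alpha z}(y)}{Q(y\mid s)}.$$
The last factor is $1+O(\sigma(1+|z|))$. For fixed $(s,y)$, this function of a standard normal $z$ has mean one and variance $O(\sigma^2+t^2\sigma^{-2M})$. Its first Hermite coefficient is $O(\sigma)$, since $\mathbb E[\zeta\mid s]=0$.Put $\varrho=\langle v,v'\rangle=|S\cap S'|/(k-1)$. Expanding in Hermite polynomials gives
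$$0\le\mathbb E_QL_{t,v}L_{t,v'}-1\le C\big(\sigma^2\varrho+t^2\sigma^{-2M}\varrho^2\big).\tag{15}$$

**Proof of Theorem 1(B).** Fano's inequality, applied to the parameters $c\lambda e_j$ with standard Gaussian covariates, gives $\mathcal R\ge c\lambda$. This settles $k=1$.

For $k\ge2$, take $\sigma=c'\epsilon$ and $t\in\{0,\sigma^{M+1}\}$. In both cases (15) is at most $C\sigma^2\varrho$. The moment generating function of the hypergeometric variable $|S\cap S'|$ is bounded by that of the corresponding binomial. Hence
$$1+\chi^2\big(\mathbb E_vP_{t,v}^{\otimes n},Q^{\otimes n}\big)\le\mathbb Ee^{Cn\sigma^2\varrho}\le\exp\Big(\frac{k^2}p\,p^{Cc'^2}\Big).$$
Since $k^2/p\le p^{-a/(2+a)}$, the right side tends to one when $c'$ is small. The two mixtures are thus within $o(1)$ of each other in total variation, while their values of $\theta_1^*$ differ by $\sigma^{M+1}$. Le Cam's two-point bound gives $\mathcal R\ge c\epsilon^{M+1}$. ∎

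**Proof of Theorem 2.** We have $\mathbb P(|S\cap S'|\ge J)\le(k^2/p)^J$. Choose a constant $J$ that makes this at most $p^{-2d-3}$. Take $\sigma^2=c'k/n$ and $t\in\{0,c\sigma^M\}$. The quantity (15) is always bounded. For small $c'$ and large $n$, it is at most $1/(2n)$ whenever $|S\cap S'|<J$, because $k\ge n^{1/2+a}$.

Fix a query $\phi$. Let $\mathcal A$ be the set of $v$ with $\mathbb E_{P_{t,v}}\phi-\mathbb E_Q\phi>n^{-1/2}$, and let $\mu$ be its probability. By Cauchy–Schwarz,
$$\frac{\mu^2}n\le\big\|\mathbb E_v[1_{\mathcal A}(L_{t,v}-1)]\big\|_{L^2(Q)}^2\le\frac{\mu^2}{2n}+Cp^{-2d-3}.$$
Since $n\le p$, this gives $\mu\le Cp^{-d-1}$. The same holds for $-\phi$.

Fix the algorithm's random seed and answer each query by its mean under $Q$. For either value of $t$, all these answers are valid with probability $1-O(1/p)$ over $v$. The resulting output does not depend on $t$, while the two values of $\theta_1^*$ differ by $c\sigma^M$. Averaging over the seed, $t$ and $v$ proves the theorem. ∎

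**The logistic case.** For $y=\pm1$ with mean $\tanh\eta$, the law $Q$ is itself a logistic model. Its only nonzero coefficient is
$$\operatorname{artanh}\mathbb E\tanh(\eta_0+\sigma Z)=\eta_0-\sigma^2\tanh\eta_0+O(\sigma^4).$$
The $\chi^2$ bound above with $t=0$ then gives $\mathcal R\ge c\epsilon^2$ whenever $p\ge k^{2+a}$ and $k\log p\le n$.
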